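\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\negl}{\operatorname{negl}}

\begin{document}

\title{Recycling $\delta$: On Reducing the Failure Probability of Differential Privacy in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an $(\epsilon,\delta)$-differentially private kernel solves a statistical task from $n$ independent records. Can a smaller failure probability $\delta'$ be reached efficiently? Subsampling does so with $n\delta/\delta'$ records. The known general method with logarithmic dependence on $1/\delta'$ needs about $n^2$ records and is not efficient. Blanc, Pires and Pitassi asked whether an efficient method exists.

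We show that the answer depends on access to the kernel's likelihood. If the likelihood can be evaluated and $\epsilon\le1$, a polynomial-time recycler achieves $(\epsilon',\delta')$-privacy, for any $\epsilon'\le 1$, from $O(n\log^2(1/\beta\delta')/\epsilon')$ records. Its acceptance rate is at most $5n\delta+3\beta$ below that of the kernel. For constant $\beta$ and $\delta'\le(\epsilon'/n)^2$, this sample size is optimal up to a factor $O(\log(1/\delta'))$. The recycler is private even if the kernel is not, and its accuracy requires only average-case privacy of the kernel.

For general efficient kernels the answer is negative, under the standard SXDH assumption on bilinear groups. For every integer $c\ge2$ we give a task that has an efficient $(\epsilon,\delta)$-private kernel with $\delta=n^{-c}$, and on which every accurate efficient mechanism with $m$ records has $\delta'=\Omega(n\delta/m)$. On this task subsampling is optimal among efficient mechanisms, up to a constant factor.
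\end{abstract}

\section{Introduction}

A Differential Privacy (DP) guarantee \cite{DMNS,DKMMN} has two parameters. The budget $\epsilon$ limits the ordinary leakage about one record. The failure probability $\delta$ covers the outputs on which this limit is exceeded, and such outputs may disclose a record completely. One would therefore like $\delta$ to be cryptographically small. Accuracy requirements push the other way. For example, noise that never leaves a prescribed error bound forces $\delta>0$ \cite{Geng,DK}.

Jiang, Du, Sharma and Yan \cite{BRDP} responded to this conflict with Budget Recycling DP (BR-DP). They keep an existing mechanism, the \emph{kernel}, and place behind it a \emph{recycler} that either releases the kernel's answer or asks for another. They combine the recycler with subsampling, and they measure utility by the \emph{acceptance rate}, the probability of an acceptable answer. One of their aims is a high acceptance rate at values of $\delta$ that bounded mechanisms cannot reach. Their construction concerns additive noise, but the aim makes sense for every kernel. Can an efficient recycler keep the acceptance rate of an arbitrary kernel while making $\delta$ as small as we wish?

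For statistical tasks this problem is called $\delta$-amplification. Bun, Livni and Moran \cite{BLM} asked for an explicit amplifier for private learning. Bun et al.\ \cite{BGH} gave one for all statistical tasks with finite output spaces. It starts from $\delta=O(1/n^3)$, nearly squares the number $n$ of records, and uses correlated sampling, which is not efficient in general. Blanc, Pires and Pitassi \cite[Section 4]{BPP} state the existence of an efficient amplifier as an open question.

We answer this question. Our amplifier is a recycler with a new release test, which asks whether \emph{other records could have produced the same answer}. It keeps the answer fixed and repeatedly tries to exchange all $n$ underlying records for fresh ones, guided by the kernel's likelihood. We also show, under a standard cryptographic assumption, that some efficient kernels cannot be amplified by any efficient method.

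The contributions are the following.
\begin{enumerate}
\item \textbf{Efficient amplification from likelihoods} (Theorem~\ref{thm:main}). Let the kernel be $(1,\delta)$-DP on $n$ records, with a likelihood that can be evaluated. For $\epsilon'\le1$ we obtain a polynomial-time $(\epsilon',\delta')$-DP mechanism on $O(n\log^2(1/\beta\delta')/\epsilon')$ records. On independent data, its output is within $5n\delta+3\beta$ of the kernel's in total variation. So $\delta$ may be a small constant times $1/n$, and the output space may be infinite.

\item \textbf{Privacy for every kernel} (Theorem~\ref{thm:priv}). The privacy proof does not assume that the kernel is private. The recycler therefore also converts average-case privacy into worst-case DP, for kernels with likelihoods.

\item \textbf{Near-optimal sample size} (Proposition~\ref{prop:lower}). For $\delta'\le(\epsilon'/n)^2$, some such kernels need $\Omega(n\log(1/\delta')/\epsilon')$ records to be amplified, whatever the running time.

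\item \textbf{Impossibility for general kernels} (Theorem~\ref{thm:hard}). Under SXDH, there are tasks with efficient $(\epsilon,n^{-c})$-DP kernels on which no efficient mechanism improves on the $\delta'$ given by subsampling by more than a constant factor. This holds for all polynomial sample sizes, and even when privacy is required only against efficient observers.

\item \textbf{General kernels when inversion is easy} (Corollary~\ref{cor:inv}). If random preimages of circuits can be sampled efficiently, the bounds of item 1 extend to every efficient kernel, up to constants.
\end{enumerate}

\section{Preliminaries of Differential Privacy}

This section fixes the privacy and utility notions and reviews the earlier work that we use.

\subsection{DP and Amplification Techniques}

Two datasets of the same size are \emph{neighbors} if they differ in one position.

\begin{defi}
A mechanism $\M:\X^n\to\Y$ is $(\epsilon,\delta)$-DP if, for all neighbors $z,z'$ and all events $E$,
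\[
\Pr[\M(z)\in E]\le e^{\epsilon}\Pr[\M(z')\in E]+\delta .
\]
\end{defi}

The standard efficient way to improve both parameters is subsampling.

\begin{fact}[\cite{BBG}]\label{fact:sub}
Run an $(\epsilon,\delta)$-DP mechanism on $n$ out of $m$ records, drawn uniformly without replacement and in random order. The result is
$\bigl(\ln(1+\tfrac nm(e^\epsilon-1)),\,\tfrac nm\delta\bigr)$-DP.
\end{fact}

Subsampling leaves the product of $\delta$ and the sample size unchanged. Purification by post-processing \cite{Lin} removes $\delta$, but requires it to be exponentially small in the output dimension already. The amplifier of \cite{BGH} makes the kernel replicable and then private again. That paper shows that the first step is tractable if one-way functions do not exist, and can be intractable if rerandomizable encryption exists. The latter result closes one route to efficient amplification and leaves the others open.

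Our recycler uses several known ideas. Its outer loop is that of \cite{BRDP}, and we account for the loop in the manner of Liu and Talwar \cite{LT}. Releasing an answer after a noisy stability test goes back to \cite{DL,TS}. Besag and Clifford \cite{BC} observed that a Markov chain started from an exact sample gives valid tests without having to mix. Our update rule is a form of the rejection-minimizing rule of Suwa and Todo \cite{ST}. We also use the classical invariance of a stationary measure under return maps \cite{Kak}. The new parts are the release test and its privacy analysis (Lemma~\ref{lem:shift}). We do not rely on the accounting results of \cite{BRDP}.

\subsection{Utility and Access to the Kernel}

A \emph{statistical task} is a family of distributions $\D$ on $\X$, with a set of acceptable outputs for each $\D$. The \emph{acceptance rate} of a mechanism on $m$ records is the infimum, over the family, of the probability that its output on $X\sim\D^m$ is acceptable. Estimation within an error bound and PAC learning are examples. We write $\M(\D^n)$ for the law of $\M(Z)$ with $Z\sim\D^n$. A bound on the total variation distance $\TV(\M'(\D^m),\M(\D^n))$ for all $\D$ bounds the loss in acceptance rate for all tasks at once. Mechanisms may also output a symbol $\bot$, which is never acceptable.

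\begin{defi}
We have \emph{likelihood access} to $\M$ if the laws $\M(z)$ have jointly measurable densities $f(y|z)$ with respect to one $\sigma$-finite measure $dy$, and we can both sample $\M(z)$ and evaluate $f(y|z)$.
\end{defi}

This covers additive noise with a known density, including truncated and BR-DP noise. It also covers adaptive compositions of such mechanisms, when the output is the whole transcript. Any post-processing can be applied after our recycler. In this model we treat arithmetic and elementary random draws as exact.

Write $a_+=\max\{a,0\}$. Let $Z\sim\D^n$, and let $Z^{(c)}$ be $Z$ with its $c$-th record drawn again. The \emph{exposure} of the kernel on $\D$ is
\begin{equation}\label{eq:etaD}
\eta(\D)=\sum_{c=1}^n\E\int\bigl(f(y|Z)-3f(y|Z^{(c)})\bigr)_+\,dy .
\end{equation}
This is an average-case measure of leakage. Since $e<3$, a $(1,\delta)$-DP kernel has $\eta(\D)\le n\delta$ for every $\D$.

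\section{Likelihood Recycling}

We now describe the recycler and compute the distribution of its output.

\subsection{Mechanism Overview}

The input is an array $x=(x_{c,j})$ of records, with columns $c\in[n]$ and rows $j\in[k]$. A \emph{selection} $u\in[k]^n$ picks one record from each column, and gives the kernel input $x_u=(x_{1,u_1},\dots,x_{n,u_n})$. We write $u[c\gets j]$ for $u$ with its $c$-th entry set to $j$.

The basic operation is the \emph{sweep} of Algorithm~\ref{alg:sweep}. It holds an answer $y$ fixed and tries to hand each column over to a freshly proposed row. A \emph{walk} is a sequence of sweeps with the same $y$, each starting where the previous one ended. A walk continues after a failed sweep.

\begin{algorithm}[t]
\caption{One sweep}\label{alg:sweep}
\textbf{Input:} array $x$, answer $y$, selection $u$.\\
\textbf{Output:} a new selection, and success or failure.
\begin{algorithmic}[1]
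\For{$c=1,\dots,n$}
\State Set $j_0\gets u_c$. Propose independent uniform rows $j_1,j_2,j_3\in[k]$.
\State Set $\ell_b\gets f(y|x_{u[c\gets j_b]})$ for $b=0,1,2,3$.
\State Join arcs of lengths $\ell_0,\ell_1,\ell_2,\ell_3$, in this order, into a circle.
\State Draw a uniform point of arc $0$. Let $b_c$ be the arc containing its antipode. (If $\ell_0=0$, let $b_c=0$.)
\State Set $u_c\gets j_{b_c}$.
\EndFor
\State The sweep \emph{succeeds} if $b_c\ne0$ for every $c$.
\end{algorithmic}
\end{algorithm}

The recycler has four phases. The second and third make up one \emph{round}.

\textbf{Setup Phase:} Fix $\beta\in(0,1/4]$ and an integer $L$ with $2^{-L}\le\beta/4$. In particular $L\ge4$. Put
\[
k=72L^2,\quad B=4L,\quad W=18L^3,\quad q=1-\beta .
\]
For each \emph{level} $r\in[L]$, put $w_r=2^{r-L-2}$ and $a_r=r/(2L)$. The sum $C=\sum_r w_r$ lies in $[15/32,1/2)$.

\textbf{Generating Phase:} Draw $u$ uniformly and $y\sim\M(x_u)$. Run one sweep from $u$. If it fails, reject.

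\textbf{Testing Phase:} Choose level $r$ with probability $w_r$, and reject with the remaining probability $1-C$. From the end of the first sweep, run $W$ independent walks of $B$ sweeps each. Let $\hat g$ be the fraction of these walks that contain at least $2r$ successful sweeps. Release $y$ with probability
\begin{equation}\label{eq:rule}
\frac{(\hat g-a_r)_+}{1-a_r},
\end{equation}
and otherwise reject.

\textbf{Recycling Phase:} After a rejection, start an independent round with probability $q$. Otherwise output $\bot$.

Only the final output is published.

\subsection{Output Distribution of the Recycler}

Let $P_x(y)=k^{-n}\sum_u f(y|x_u)$ be the density of the generated answer. In analogy with \eqref{eq:etaD}, define
\[
\eta(x)=\sum_{c=1}^n\E_{u,j}\int\bigl(f(y|x_u)-3f(y|x_{u[c\gets j]})\bigr)_+\,dy,
\]
where $u$ and $j$ are uniform and independent.

\begin{prop}\label{prop:sweep}
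(a) For each $y$, every column update in Algorithm~\ref{alg:sweep} preserves the measure $\nu_x(u)=k^{-n}f(y|x_u)$.

(b) If $u$ is uniform and $y\sim\M(x_u)$, then each sweep of a walk from $u$ fails with probability at most $\eta(x)$.
\end{prop}

The proof is in Appendix~\ref{app:sweep}.

Fix $y$. We identify a sweep with its full description $\xi$: the starting selection, the $3n$ proposed rows, and $b_1,\dots,b_n$. Let $S$ be the set of successful sweeps. It does not depend on $x$ or $y$. For a sweep $\xi$ that starts at $u$, put
\[
\mu_x(\xi)=\nu_x(u)\Pr[\text{the sweep from $u$ is $\xi$}].
\]
This measure has total mass $P_x(y)$. The successive sweeps of a walk form a finite Markov chain, and $\mu_x$ is stationary for it by Proposition~\ref{prop:sweep}(a).

Let $g^x_r(\xi)$ be the probability that the $B$ sweeps after $\xi$ contain at least $2r$ successes. Let $\hat g^x_r(\xi)$ be its empirical estimate from $W$ walks, and define
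\[
H^x_r(y)=\sum_{\xi\in S}\mu_x(\xi)\,\E\bigl(\hat g^x_r(\xi)-a_r\bigr)_+ .
\]
One round releases $y$ with density
\begin{equation}\label{eq:Q}
Q_x(y)=\sum_{r=1}^L\frac{w_r}{1-a_r}H^x_r(y)\le C\,P_x(y).
\end{equation}
Let $\rho_x=\int Q_x\le1/2$ and $d_x=\beta+q\rho_x$. Each round is the last with probability $d_x$. Summing a geometric series, as in \cite{BRDP}, gives the output law
\begin{equation}\label{eq:R}
R_x(y)=\frac{Q_x(y)}{d_x},\qquad R_x(\bot)=\frac{\beta(1-\rho_x)}{d_x}.
\end{equation}

\section{Privacy Leakage Analysis}

In this section the kernel is arbitrary and need not be private. We first compare single rounds on neighboring arrays, and then account for recycling.

\subsection{Leakage of One Round}

Changing one record costs one level of the test.

\begin{lem}\label{lem:shift}
For neighboring arrays $x,x'$, every $y$, and $2\le r\le L$,
\[
H^x_r(y)\le H^{x'}_{r-1}(y)+e^{-L}P_x(y).
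\]
\end{lem}

The proof is in Appendix~\ref{app:shift}, and its idea is as follows. A walk rarely proposes the record on which $x$ and $x'$ differ. If it does not, its first successful sweep removes that record from the selection. Its second successful sweep then does not involve the record at all, and has the same weight under $x$ and $x'$. We charge the release on $x$ to a release on $x'$ that begins with this second sweep. The move uses two of the $2r$ required successes, so the level drops by one. Stationarity ensures that no sweep is charged more than its weight. The walk never has to mix.

\begin{prop}\label{prop:round}
For neighboring arrays, $Q_x\le3Q_{x'}+2^{-L}P_x$ pointwise.
\end{prop}

\begin{proof}
Let $v_r=w_r/(1-a_r)$. Since $a_r\le1/2$, we have $\sum_rv_r\le1$ and $v_r/v_{r-1}\le2(1+1/L)\le3$. The term $r=1$ of \eqref{eq:Q} is at most $w_1P_x=2^{-L-1}P_x$. By Lemma~\ref{lem:shift}, the other terms sum to at most $3Q_{x'}+e^{-L}P_x$. Finally, $e^{-L}\le2^{-L-1}$ for $L\ge4$.
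\end{proof}

\subsection{Leakage After Recycling}

\begin{thm}\label{thm:priv}
For every kernel with likelihood access, the recycler is $(\ln9,\,2^{-L}/\beta)$-DP.
\end{thm}

\begin{proof}
Integrating Proposition~\ref{prop:round}, with the arrays exchanged, gives $\rho_{x'}\le3\rho_x+2^{-L}$. Since $2^{-L}\le\beta$, it follows that $d_{x'}\le3d_x$. Also $d_x\ge\beta$. For $E\subseteq\Y$, equation \eqref{eq:R} now gives
\[
R_x(E)\le\frac{3Q_{x'}(E)+2^{-L}}{d_x}\le9R_{x'}(E)+\frac{2^{-L}}{\beta}.
\]
Since $\rho_{x'}\le1/2$, we also have $R_x(\bot)\le3\beta/d_{x'}\le6R_{x'}(\bot)$. For events that contain $\bot$, add the two bounds.
\end{proof}

\section{Utility and Sample Size}

The privacy of the kernel enters only here, where it shows that the test is usually passed.

\subsection{Closeness to the Kernel}

\begin{prop}\label{prop:util}
For every array $x$, we have $\rho_x\ge C(1-5\eta(x))$ and
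\[
\TV(R_x,P_x)\le5\eta(x)+\beta/C .
\]
\end{prop}

\begin{proof}
Fix a level $r$, and imagine that the walks are run even if the first sweep fails. By Proposition~\ref{prop:sweep}(b), a walk has at most $4L\eta(x)$ failures in expectation. A walk with fewer than $2r$ successes has more than $2L$ failures. Markov's inequality gives $\E(1-\hat g)\le2\eta(x)$.

Rule \eqref{eq:rule} rejects with probability at most $2(1-\hat g)$, and the first sweep fails with probability at most $\eta(x)$. So level $r$ rejects with probability at most $5\eta(x)$. This proves the first claim.

We have $Q_x\le CP_x$ and $d_x\le C+\beta$. Hence $Q_x/(C+\beta)$ lies below both $P_x$ and $R_x$. Its mass is at least $1-5\eta(x)-\beta/C$.
\end{proof}

\subsection{Amplification with Subsampling}

Subsampling lowers the budget $\ln9$ to any target. This gives our first main result.

\begin{thm}\label{thm:main}
Let $\M:\X^n\to\Y$ be a kernel with likelihood access. Let $\epsilon'\in(0,1]$, $\delta'\in(0,1)$ and $\beta\in(0,1/4]$, and put
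\[
L=\Bigl\lceil\log_2\frac4{\beta\delta'}\Bigr\rceil,\qquad
m=72\,\lceil8/\epsilon'\rceil\,nL^2 .
\]
There is a mechanism $\M':\X^m\to\Y\cup\{\bot\}$ with the following properties.
\begin{enumerate}
\item[(a)] $\M'$ is $(\epsilon',\delta')$-DP.
\item[(b)] For every distribution $\D$,
\[
\TV\bigl(\M'(\D^m),\M(\D^n)\bigr)\le5\eta(\D)+3\beta .
\]
\item[(c)] $\M'$ runs at most $\lceil L/\beta\rceil$ rounds. Each uses one kernel call and $O(nL^4)$ likelihood evaluations and other operations.
\item[(d)] If $\M$ is $(1,\delta)$-DP, the bound in (b) is at most $5n\delta+3\beta$. Moreover, on every fixed dataset, $\M'$ is within $5n\delta+3\beta$ of $\M$ run on a uniformly random ordered subsample of size $n$.
\end{enumerate}
\end{thm}

\begin{proof}
Fill the array with $nk$ of the $m$ records, drawn without replacement. Run the recycler, but output $\bot$ if it has not stopped after $\lceil L/\beta\rceil$ rounds. A round has $1+WB=O(L^4)$ sweeps, which gives (c).

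The cutoff changes the output law by at most $q^{L/\beta}\le2^{-L}$. By Theorem~\ref{thm:priv}, the recycler with the cutoff has budget $\ln9$ and failure probability at most
\[
2^{-L}/\beta+10\cdot2^{-L}\le4\cdot2^{-L}/\beta\le\delta' .
\]
The sampling rate is at most $\epsilon'/8$, so Fact~\ref{fact:sub} gives (a).

We have $\beta/C+2^{-L}\le3\beta$. By Proposition~\ref{prop:util}, the output on an array $x$ is therefore within $5\eta(x)+3\beta$ of $P_x$. If the entries of $x$ are independent with law $\D$, then $\E P_x=\M(\D^n)$. Also $\E\eta(x)\le\eta(\D)$, because the terms with $j=u_c$ vanish and the others are distributed as in \eqref{eq:etaD}. Averaging over $x$ gives (b).

For (d), note that $\eta(x)\le n\delta$ for every array, and average over the subsample.
\end{proof}

Parts (a) and (b) do not assume that the kernel is DP. A kernel with small exposure on the distributions of interest thus yields a mechanism that is accurate on those distributions and private on all datasets.

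\subsection{A Lower Bound on the Sample Size}

The factor $1/\epsilon'$ and one factor $\log(1/\delta')$ are necessary, and they must multiply $n$.

\begin{prop}\label{prop:lower}
Let $n$ be a multiple of $100$, let $\epsilon'\in(0,1]$, and let $0<\delta'\le(\epsilon'/n)^2$. Some task has a $(1,\frac1{100n})$-DP kernel on $n$ records, with likelihood access and acceptance rate at least $0.99$, while every $(\epsilon',\delta')$-DP mechanism with acceptance rate at least $1/2$ needs
\[
m\ge\frac{n\ln(1/\delta')}{400\,\epsilon'}
\]
records.
\end{prop}

The proof, a group privacy argument, is in Appendix~\ref{app:lower}.

\section{Kernels Without Likelihoods}

An efficient kernel may have a likelihood that is hard to compute. We show that this can make efficient amplification impossible, even with full knowledge of the kernel and the task.

\subsection{Subsampling Can Be Optimal}

Fix a sequence of bilinear groups $(G_1,G_2,G_T)$ of prime order $p\ge2^n$, indexed by $n$. Elements have unique encodings. The group descriptions, membership tests, group operations and pairing are computable in time $\operatorname{poly}(n)$. The \emph{symmetric external Diffie--Hellman} (SXDH) assumption says that, for $i=1,2$ and a generator $g_i$ of $G_i$, polynomial-size circuits have negligible advantage in distinguishing $(g_i^a,g_i^b,g_i^{ab})$, with $a,b$ uniform, from a uniform triple.

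\begin{thm}\label{thm:hard}
Assume SXDH. Fix $\epsilon\in(0,1]$ and an integer $c\ge2$, and put $\delta=n^{-c}$. There is a sequence of statistical tasks, with records and outputs of $\operatorname{poly}(n)$ bits, that has the following properties.
\begin{enumerate}
\item[(a)] For large $n$, a polynomial-time $(\epsilon,\delta)$-DP kernel on $n$ records has acceptance rate at least $1-e^{-\epsilon n/4}$.
\item[(b)] With unbounded time, the same rate is achieved on $n$ records under $(\epsilon,e^{-\epsilon(n/4-2)})$-DP.
\item[(c)] Let $\mathcal A$ be a family of polynomial-size randomized circuits on $m=m(n)$ records, with acceptance rate at least $1/2$. If $\mathcal A$ is $(\epsilon',\delta')$-DP with $\epsilon'\le n/3$, then for all large $n$,
\[
\delta'\ge\frac{n\delta}{10\,m}.
\]
This remains true if the DP inequality is required only for events decided by polynomial-size circuits.
\end{enumerate}
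\end{thm}

Fact~\ref{fact:sub} gives $\delta'=n\delta/m$ for $m\ge n$, so (c) is tight up to the factor $10$. In particular, no efficient mechanism solves these tasks with negligible $\delta'$. Taking $c\ge3$ answers the question of \cite{BPP} in the negative, under SXDH.

The proof is in Appendix~\ref{app:hard}. Each record is a signed random identifier. The task is to prove possession of a signature, in any one of $J$ proof systems. For every choice of the public parameters, all but at most two of these systems hide the signature perfectly. This makes the kernel private on all datasets. On the hard instances, one system reveals the identifier to the holder of a trapdoor. An efficient mechanism cannot tell which system this is, so it cannot avoid it.

Signatures were used for hardness in DP by Dwork et al.\ \cite{DNRRV}. Bun, Chen and Vadhan \cite{BCV} combined them with witness-indistinguishable proofs, and obtained a task that is easy under computational DP and hard under statistical DP. Our task is easy under statistical DP with $\delta=n^{-c}$, and hard even under computational DP with negligible $\delta'$. The proof system is that of Groth and Sahai \cite{GS}. Commitments that usually hide and are occasionally extractable are due to Kalai, Khurana and Sahai \cite{KKS}. Our way of limiting the number of revealing keys follows Naor and Pinkas \cite{NP}.

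\subsection{Amplification When Inversion Is Easy}

We say that \emph{circuits are invertible} if some randomized polynomial-time algorithm $\mathsf{Inv}$ has the following property. For every circuit $K$, every $s\ge1$ and a uniform input $\omega$, the pairs
\[
(\omega,K(\omega))\quad\text{and}\quad(\mathsf{Inv}(K,K(\omega),1^s),K(\omega))
\]
are within $1/s$ in total variation. This is the distributional form \cite{IL} of the statement that there are no one-way functions, even with auxiliary input.

Under a hypothesis of this kind, the amplifier of \cite{BGH} becomes efficient, with its nearly quadratic sample size. Theorem~\ref{thm:main} gives a sample size linear in $n$.

\begin{cor}\label{cor:inv}
Suppose that circuits are invertible. Let $\M$ be a $(1,\delta)$-DP kernel on $n$ records, given as a randomized circuit, and let $\epsilon',\delta',\beta$ be as in Theorem~\ref{thm:main}. There is an $(\epsilon',\delta')$-DP mechanism $\M'$ on $m=O(n\log^2(1/\beta\delta')/\epsilon')$ records such that, for every $\D$,
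\[
\TV\bigl(\M'(\D^m),\M(\D^n)\bigr)\le5n\delta+5\beta .
\]
Its running time is polynomial in the size of $\M$, $1/\beta$, $1/\epsilon'$ and $\log(1/\delta')$.
\end{cor}

The proof is in Appendix~\ref{app:inv}.

\section{Limitations and Future Works}

Theorem~\ref{thm:main} reproduces the kernel on a subsample of a larger dataset. It does not reduce $\delta$ at a fixed sample size, and it treats a single release. It needs the true likelihood of the kernel, and it is useful only when $n\delta$, or the exposure, is small. The running time depends on the data and must be hidden. The constants are far too large for deployment.

A factor $\log(1/\delta')$ separates Theorem~\ref{thm:main} from Proposition~\ref{prop:lower}. It arises because there are $L$ levels and each walk has $4L$ sweeps. We do not know whether an efficient recycler can avoid it. We also do not know the weakest assumption under which Theorem~\ref{thm:hard} holds, or whether a natural learning problem shows the same behavior.

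\section{Conclusion}

For statistical tasks, a recycler that can evaluate the likelihood of a $(1,\delta)$-DP kernel, with $\delta$ well below $1/n$, can make the failure probability arbitrarily small. It runs in polynomial time, multiplies the sample size by a squared logarithm, and nearly keeps the acceptance rate. Under SXDH, no such guarantee holds for all efficient kernels, and on some tasks subsampling is the best efficient method up to a constant factor.

\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{DKMMN} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{EUROCRYPT}, 2006.
\bibitem{Geng} Q. Geng, W. Ding, R. Guo, and S. Kumar, ``Tight analysis of privacy and utility tradeoff in approximate differential privacy,'' in \emph{AISTATS}, 2020.
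\bibitem{DK} Y. Dagan and G. Kur, ``A bounded-noise mechanism for differential privacy,'' in \emph{COLT}, 2022.
\bibitem{BRDP} B. Jiang, J. Du, S. Sharma, and Q. Yan, ``Budget recycling differential privacy,'' in \emph{IEEE S\&P}, 2024. arXiv:2403.11445.
\bibitem{BLM} M. Bun, R. Livni, and S. Moran, ``An equivalence between private classification and online prediction,'' in \emph{FOCS}, 2020.
\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, ``Stability is stable: Connections between replicability, privacy, and adaptive generalization,'' in \emph{STOC}, 2023. arXiv:2303.12921.
\bibitem{BPP} G. Blanc, W. Pires, and T. Pitassi, ``Differential privacy from axioms,'' arXiv:2511.21876, 2025.
\bibitem{BBG} B. Balle, G. Barthe, and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{NeurIPS}, 2018.
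\bibitem{Lin} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' arXiv:2503.21071, 2025.
\bibitem{LT} J. Liu and K. Talwar, ``Private selection from private candidates,'' in \emph{STOC}, 2019.
\bibitem{DL} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \emph{STOC}, 2009.
\bibitem{TS} A. G. Thakurta and A. Smith, ``Differentially private feature selection via stability arguments, and the robustness of the Lasso,'' in \emph{COLT}, 2013.
\bibitem{BC} J. Besag and P. Clifford, ``Generalized Monte Carlo significance tests,'' \emph{Biometrika}, vol. 76, 1989.
\bibitem{ST} H. Suwa and S. Todo, ``Markov chain Monte Carlo method without detailed balance,'' \emph{Phys. Rev. Lett.}, vol. 105, 2010.
\bibitem{Kak} S. Kakutani, ``Induced measure preserving transformations,'' \emph{Proc. Imp. Acad. Tokyo}, vol. 19, 1943.
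\bibitem{DNRRV} C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, ``On the complexity of differentially private data release: Efficient algorithms and hardness results,'' in \emph{STOC}, 2009.
\bibitem{BCV} M. Bun, Y.-H. Chen, and S. Vadhan, ``Separating computational and statistical differential privacy in the client-server model,'' in \emph{TCC}, 2016.
\bibitem{GS} J. Groth and A. Sahai, ``Efficient non-interactive proof systems for bilinear groups,'' in \emph{EUROCRYPT}, 2008.
\bibitem{KKS} Y. T. Kalai, D. Khurana, and A. Sahai, ``Statistical witness indistinguishability (and more) in two messages,'' in \emph{EUROCRYPT}, 2018.
\bibitem{NP} M. Naor and B. Pinkas, ``Efficient oblivious transfer protocols,'' in \emph{SODA}, 2001.
\bibitem{IL} R. Impagliazzo and M. Luby, ``One-way functions are essential for complexity based cryptography,'' in \emph{FOCS}, 1989.
\bibitem{KPW} E. Kiltz, J. Pan, and H. Wee, ``Structure-preserving signatures from standard assumptions, revisited,'' in \emph{CRYPTO}, 2015.
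\bibitem{ILev} R. Impagliazzo and L. A. Levin, ``No better ways to generate hard NP instances than picking uniformly at random,'' in \emph{FOCS}, 1990.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

\begin{proof}
(a) Fix $y$, a column $c$, and the entries of $u$ outside that column. Let $\ell(j)=f(y|x_{u[c\gets j]})$. Draw independent uniform rows $j_0,\dots,j_3$ and build the circle of Algorithm~\ref{alg:sweep}. Let $F_{a,b}$ be the length of the set of points of arc $a$ whose antipode lies in arc $b$, with indices modulo $4$. The antipodal map preserves length, so $\sum_aF_{a,0}=\ell(j_0)$.

Starting from $\nu_x$, the mass that arrives at row $j$ is
\[
k^{-(n-1)}\sum_{b}\E\bigl[F_{0,b}\,\one\{j_b=j\}\bigr].
\]
A cyclic shift of $(j_0,\dots,j_3)$ preserves its law and only rotates the circle. So the $b$-th term equals $\E[F_{-b,0}\one\{j_0=j\}]$. These terms sum to $\ell(j)/k$. The arriving mass is therefore $k^{-n}\ell(j)$, as required.

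(b) By (a), before every column update the selection $u$ is uniform and $y$ has conditional law $\M(x_u)$. An arc of length $\ell_0$ overlaps its antipodal image in length
\[
F_{0,0}=(\ell_0-\ell_1-\ell_2-\ell_3)_+\le\frac13\sum_{b=1}^3(\ell_0-3\ell_b)_+ .
\]
Hence $\Pr[b_c=0]=\E\int F_{0,0}\,dy$ is at most the $c$-th term of $\eta(x)$. A union bound over the columns finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
Fix $y$, and let $x,x'$ differ at position $(c,j)$. Put $t=1/(6L)$, so that $a_r=a_{r-1}+3t$. Any $B$ consecutive sweeps propose row $j$ in column $c$ with probability at most $3B/k=t$.

Call a sweep \emph{clean} if, in column $c$, neither its starting row nor any of its three proposed rows is $j$. A clean sweep $\zeta$ never reads the differing record, so
\begin{equation}\label{eq:clean1}
\mu_x(\zeta)=\mu_{x'}(\zeta).
\end{equation}
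It also ends at a selection that does not use this record. Run the walks after $\zeta$ on $x$ and on $x'$ with the same randomness. They coincide until position $(c,j)$ is proposed. Thus, for clean $\zeta$,
\begin{equation}\label{eq:clean2}
g^x_{r-1}(\zeta)\le g^{x'}_{r-1}(\zeta)+t .
\end{equation}

From now on $\xi_0,\xi_1,\dots$ is the chain of sweeps on $x$. The symbols $\Pr_\xi$ and $\E_\xi$ refer to the start $\xi_0=\xi$. Let $\tau$ be the second time $s\ge1$ at which $\xi_s\in S$, with $\tau=\infty$ if there is none.

\textbf{Step 1: no sweep is overcharged.} We claim that, for every $\zeta\in S$,
\begin{equation}\label{eq:return}
\sum_{\xi\in S}\mu_x(\xi)\Pr\nolimits_\xi[\tau\le B,\ \xi_\tau=\zeta]\le\mu_x(\zeta).
\end{equation}
Start the chain from the stationary measure $\mu_x$. The part of the left side with $\tau=s$ is the measure of the event that $\xi_0\in S$, that $\xi_s=\zeta$, and that exactly one sweep strictly between them is in $S$. Shift this event forward by $B-s$ steps, which keeps its measure. The shifted event says that $\xi_B=\zeta$ and that $B-s$ is the second most recent time before $B$ at which the chain was in $S$. For different $s$ these are disjoint subsets of $\{\xi_B=\zeta\}$, and that event has measure $\mu_x(\zeta)$. This proves \eqref{eq:return}.

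\textbf{Step 2: moving to a clean sweep.} Let $F$ be the event that $\tau\le B$ and $\xi_\tau$ is clean. Suppose that $\xi_1,\dots,\xi_B$ contain at least $2r$ successes and never propose position $(c,j)$. The first success moves column $c$ to a proposed row, which is not $j$. All later sweeps up to time $B$ are then clean, so $F$ holds. Moreover, $\xi_{\tau+1},\dots,\xi_{\tau+B}$ contain at least $2r-2$ successes. The strong Markov property and \eqref{eq:clean2} give
\begin{align*}
g^x_r(\xi)&\le t+\E_\xi\bigl[\one_F\,g^x_{r-1}(\xi_\tau)\bigr]\\
&\le2t+\E_\xi\bigl[\one_F\,g^{x'}_{r-1}(\xi_\tau)\bigr].
\end{align*}
Put $\phi(\zeta)=(g^{x'}_{r-1}(\zeta)-a_{r-1})_+$. Since $g^{x'}_{r-1}\le a_{r-1}+\phi$ and $a_r=a_{r-1}+3t$, we obtain
\begin{equation}\label{eq:move}
\bigl(g^x_r(\xi)+t-a_r\bigr)_+\le\E_\xi\bigl[\one_F\,\phi(\xi_\tau)\bigr].
\end{equation}

\textbf{Step 3: estimation error.} By Hoeffding's inequality, $\hat g^x_r(\xi)$ exceeds $g^x_r(\xi)+t$ with probability at most $e^{-2Wt^2}=e^{-L}$. With \eqref{eq:move}, this gives
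\[
\E\bigl(\hat g^x_r(\xi)-a_r\bigr)_+\le\E_\xi\bigl[\one_F\,\phi(\xi_\tau)\bigr]+e^{-L}.
\]
Multiply by $\mu_x(\xi)$ and sum over $\xi\in S$. By \eqref{eq:return} and \eqref{eq:clean1},
\[
H^x_r(y)\le\sum_{\zeta\in S\text{ clean}}\mu_{x'}(\zeta)\,\phi(\zeta)+e^{-L}P_x(y).
\]
Jensen's inequality gives $\phi(\zeta)\le\E(\hat g^{x'}_{r-1}(\zeta)-a_{r-1})_+$. So the last sum is at most $H^{x'}_{r-1}(y)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $s=n/100$ and $N=\lceil1/\delta'\rceil$. An instance is a vector $v\in[N]^s$. A record is $(i,v_i)$, with a uniform label $i\in[s]$. The acceptable outputs are the $s$ pairs $(i,v_i)$.

The kernel chooses a uniform label $i$. Among the records with this label, let $h$ be the count of the most frequent value minus the second largest count. If $h>0$ and $h+\mathrm{Lap}(2)>25$, it outputs $i$ with the most frequent value. Otherwise it outputs $\bot$. Its likelihood is explicit.

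On data from an instance, $h$ is binomial with mean $100$. The acceptance rate is at least
\[
1-\Pr[h<50]-\Pr[\mathrm{Lap}(2)\le-25]\ge1-2e^{-12.5}.
\]

For privacy, fix the label. Between neighbors, $h$ changes by at most $2$. If $h>2$ on either dataset, both have the same unique most frequent value, and the Laplace noise gives budget $1$. Otherwise both release with probability at most $\frac12e^{-11.5}$. A replacement affects at most two labels. So the kernel is $(1,e^{-11.5}/s)$-DP, and $e^{-11.5}/s\le1/(100n)$.

Now let $\mathcal A$ be $(\epsilon',\delta')$-DP on $m$ records. Draw $v$ uniformly and then a sample $X$. Let $m_i$ be the number of records with label $i$, and let $X^i$ be $X$ with these records set to $(i,1)$. Given the labels, $X^i$ is independent of $v_i$. Applying the DP inequality $m_i$ times gives
\begin{align*}
\Pr[\mathcal A(X)=(i,v_i)]&\le\E\bigl[e^{\epsilon'm_i}\bigr]\Bigl(\frac1N+\frac{\delta'}{\epsilon'}\Bigr)\\
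&\le e^{2\epsilon'm/s}\,\frac{2\delta'}{\epsilon'} .
\end{align*}
The sum over $i$ is at least $1/2$, so $m\ge\frac{s}{2\epsilon'}\ln\frac{\epsilon'}{4s\delta'}$. Finally, $\epsilon'/(4s\delta')\ge\epsilon'/(n\delta')\ge1/\sqrt{\delta'}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Write $[a]_i=g_i^a$, entrywise for vectors and matrices over $\mathbb Z_p$. From $[a]_i$ one can compute any known linear function of $a$ inside the brackets. With the pairing one can test any known bilinear equation between $[a]_1$ and $[b]_2$.

We use one cited result, the existence of structure-preserving signatures.

\begin{fact}[\cite{KPW}]\label{fact:sps}
Under SXDH there is a perfectly correct signature scheme with message space $G_1$ that is existentially unforgeable under chosen-message attacks. Verification keys and signatures are tuples of elements of $G_1$ and $G_2$. Verification checks a fixed number of equations
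\begin{equation}\label{eq:ppe}
\sum_{i,l}\Gamma_{il}A_iB_l=0 .
\end{equation}
Here the coefficients $\Gamma_{il}$ are public. Each of $[A_i]_1$ and $[B_l]_2$ is a generator, an entry of the verification key, the message, or an entry of the signature.
\end{fact}

A \emph{witness} is a message together with a valid signature.

\subsection{A Family of Proof Systems}

Let $J=4n^{c-1}$, and take $n$ large enough that $J<p$. A \emph{parameter} is a triple $(vk,[U]_1,[V]_2)$, where $vk$ is a verification key and $U,V\in\mathbb Z_p^{2\times2}$ satisfy $U_{11}=V_{11}=1$. Let $\ev=(0,1)^\top$. For $j\in[J]$, put
\[
U_j=U+j\,\ev\ev^\top,\qquad V_j=V+j\,\ev\ev^\top .
\]
Call $j$ \emph{hiding} if both matrices are invertible. We have $\det U_j=\det U+j$ and $\det V_j=\det V+j$. So \emph{every} parameter has at most two indices that are not hiding.

The proof at index $j$ is a Groth--Sahai proof \cite{GS}. We give the details, because we need its properties for adversarial parameters. The prover sets
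\[
\mathbf c_i=A_i\ev+U_j\mathbf r_i,\qquad\mathbf d_l=B_l\ev+V_j\mathbf s_l .
\]
The vectors $\mathbf r_i,\mathbf s_l\in\mathbb Z_p^2$ are independent and uniform for entries of the witness, and zero for public entries. For each equation \eqref{eq:ppe}, the prover draws a uniform $T\in\mathbb Z_p^{2\times2}$ and sets
\begin{align*}
\Theta&=\sum_{i,l}\Gamma_{il}A_i\,\ev\,\mathbf s_l^\top-U_jT,\\
\Pi&=\sum_{i,l}\Gamma_{il}\,\mathbf r_i\mathbf d_l^\top+TV_j^\top .
\end{align*}
The proof $\pi$ consists of $[\mathbf c_i]_1$ and $[\mathbf d_l]_2$ for the witness entries, and $[\Theta]_1,[\Pi]_2$ for each equation. It can be computed in polynomial time. The verifier forms the remaining $\mathbf c_i,\mathbf d_l$ from the public entries and checks, for each equation,
\begin{equation}\label{eq:ver}
\sum_{i,l}\Gamma_{il}\,\mathbf c_i\mathbf d_l^\top=U_j\Pi+\Theta V_j^\top .
\end{equation}

\textbf{Completeness.} Substituting the definitions and using \eqref{eq:ppe} gives \eqref{eq:ver}.

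\textbf{Hiding.} Let $j$ be hiding. The vectors $\mathbf c_i,\mathbf d_l$ of the witness entries and the matrices $\Theta$ are then independent and uniform. Each $\Pi$ is determined by them through \eqref{eq:ver}. So the law of $\pi$ does not depend on the witness.

\textbf{Extraction.} Suppose we know $\sigma,\sigma'\in\mathbb Z_p^2$ with $\sigma^\top U_j=\sigma'^\top V_j=0$ and $\sigma^\top\ev=\sigma'^\top\ev=1$. Multiply \eqref{eq:ver} by $\sigma^\top$ on the left and by $\sigma'$ on the right. The right side vanishes, so the values $\sigma^\top\mathbf c_i$ and $\sigma'^\top\mathbf d_l$ satisfy \eqref{eq:ppe}. On public entries they equal $A_i$ and $B_l$. Thus, for every accepted proof, the elements $[\sigma^\top\mathbf c_i]_1$ and $[\sigma'^\top\mathbf d_l]_2$ give a witness.

\subsection{The Task and Its Kernel}

An instance is a parameter together with a signing key $sk$, where $(vk,sk)$ is a possible output of key generation. A record drawn from the instance consists of the parameter, a uniform message $I\in G_1$, and a fresh signature on $I$. An output $(j,\pi)$ is acceptable if $j\in[J]$ and $\pi$ passes verification at index $j$ under this parameter.

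\begin{proof}[Proof of (a) and (b)]
Call a record \emph{valid} if it consists of a well-formed parameter and a witness for its verification key. This can be checked in polynomial time. On $n$ arbitrary records, let $h$ be the largest number of valid records that share one parameter. The kernel outputs $\bot$ unless
\[
h>n/2\quad\text{and}\quad h+\mathrm{Lap}(1/\epsilon)>3n/4 .
\]
If both hold, it chooses one of these $h$ records and an index $j\in[J]$ uniformly. It outputs $j$ and a proof made from that record. On data from an instance we have $h=n$, so the acceptance rate is at least $1-e^{-\epsilon n/4}$.

Let $z,z'$ be neighbors, with counts $h,h'$. Then $|h-h'|\le1$. Put $\gamma=e^{-\epsilon(n/4-2)}$.

\emph{Case 1: $h\le n/2+1$.} Both outputs equal $\bot$ except with probability $\gamma$. Their laws are therefore within $\gamma$.

\emph{Case 2: $h>n/2+1$.} The same parameter has a strict majority in both datasets. The probabilities of passing the noisy test, and those of failing it, differ by a factor of at most $e^\epsilon$. Given that the test is passed, the chosen records can be coupled to agree except with probability $2/n$. The choice of record matters only when $j$ is not hiding, which happens independently with probability at most $2/J$. So the conditional output laws are within $4/(Jn)=\delta$.

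The kernel is thus $(\epsilon,\max\{\gamma,\delta\})$-DP, and $\gamma\le\delta$ for large $n$. This proves (a).

With unbounded time, the kernel can always use the smallest hiding index. The conditional laws in Case 2 are then equal, which proves (b).
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of (c)]
Generate $(vk,sk)$. Draw $j^*\in[J]$ and $a,b,a',b'\in\mathbb Z_p$ uniformly, and put
\[
U=\begin{pmatrix}1&a\\ b&ab-j^*\end{pmatrix},\quad
V=\begin{pmatrix}1&a'\\ b'&a'b'-j^*\end{pmatrix}.
\]
Draw a sample $X$ of $m$ records from this instance, with messages $I_1,\dots,I_m$, and run $\mathcal A(X)$. Let $\mathsf{Hit}$ be the event that the output is acceptable and has index $j^*$.

\textbf{Step 1: $\mathcal A$ cannot avoid $j^*$.} Replace $ab$, and then $a'b'$, by independent uniform values. Given the two triples of group elements, the experiment can be run and $\mathsf{Hit}$ decided by a polynomial-size circuit. By SXDH, $\Pr[\mathsf{Hit}]$ changes negligibly. After the replacement we still have an instance of the task, and $X$ is independent of $j^*$. Hence, in the original experiment,
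\[
\Pr[\mathsf{Hit}]\ge\frac1{2J}-\negl(n).
\]

\textbf{Step 2: a hit identifies a record.} At index $j^*$ we can extract with $\sigma=(-b,1)^\top$ and $\sigma'=(-b',1)^\top$. Let $\mathsf{Ext}$ map an acceptable output with index $j^*$ to the extracted message, and every other output to $\bot$.

On $\mathsf{Hit}$, the extracted message is one of $I_1,\dots,I_m$, except with negligible probability. Indeed, a forger can choose $U,V$ as above, request signatures on $m$ uniform messages, run $\mathcal A$ and extract. Any other extracted message comes with a valid signature and is a forgery. Therefore
\[
\sum_{i=1}^m\Pr[\mathsf{Ext}(\mathcal A(X))=I_i]\ge\frac1{2J}-\negl(n).
\]

\textbf{Step 3: privacy.} Let $X^{(i)}$ be $X$ with record $i$ drawn again. The message $I_i$ is uniform and independent of $X^{(i)}$ and of the map $\mathsf{Ext}$. So
\[
\Pr[\mathsf{Ext}(\mathcal A(X^{(i)}))=I_i]\le1/p .
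\]
Fix all random choices except the coins of $\mathcal A$. Then $X$ and $X^{(i)}$ differ in at most one position, and the event $\{\mathsf{Ext}(\cdot)=I_i\}$ is decided by a polynomial-size circuit. Apply the DP inequality to this event, average, and sum over $i$. We obtain
\[
\frac1{2J}-\negl(n)\le m\Bigl(\frac{e^{\epsilon'}}p+\delta'\Bigr).
\]
The term $e^{\epsilon'}/p\le e^{n/3}2^{-n}$ is negligible, while $m$ and $J$ are polynomially bounded. Since $1/(2J)=n\delta/8$, we get $\delta'\ge n\delta/(10m)$ for all large $n$.
\end{proof}

\section{Proof of Corollary~\ref{cor:inv}}\label{app:inv}

\begin{proof}
We replace $\M$ by a nearby kernel whose likelihood is exactly computable. The tool is next-bit prediction, as in \cite{ILev}.

Let $\M(z;\omega)$ have $N$ output bits. Put $\kappa=\beta/(21n)$ and $s=\lceil2N/\kappa\rceil$. For an input $z$ and $0\le i<N$, let $K_{z,i}$ be the circuit that maps $\omega$ to the first $i$ bits of $\M(z;\omega)$. Given a prefix $v\in\{0,1\}^i$, run $\mathsf{Inv}(K_{z,i},v,1^s)$ independently $s^2$ times, taking all coins from a string $h$ of fixed polynomial length. Let $\hat b(z,v;h)$ be the fraction of the returned strings $\omega$ for which bit $i+1$ of $\M(z;\omega)$ is $1$.

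Let $b(z,v)$ be the true conditional probability that this bit is $1$. Let $v$ be the prefix of a sample from $\M(z)$, and let $h$ be uniform and independent. The inversion error is at most $1/s$ and the sampling error is at most $1/(2s)$, so
\begin{equation}\label{eq:pred}
\E\,\bigl|\hat b(z,v;h)-b(z,v)\bigr|\le2/s .
\end{equation}

The new kernel $\widetilde\M(z)$ draws $h$, generates $y$ bit by bit with the probabilities $\hat b(z,\cdot\,;h)$, and outputs $(h,y)$. Its likelihood is $2^{-|h|}$ times a product of $N$ rational numbers, each computable in polynomial time.

Couple $\widetilde\M(z)$ and $\M(z)$ bit by bit. By \eqref{eq:pred}, the first disagreement occurs at any given bit with probability at most $2/s$. So, for every $z$, the law $\widetilde\M(z)$ is within $\kappa$ of the law of $(h,\M(z))$ with $h$ independent. For all neighbors and all events it follows that
\[
\Pr[\widetilde\M(z)\in E]-3\Pr[\widetilde\M(z')\in E]\le\delta+4\kappa .
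\]
The exposure of $\widetilde\M$ is therefore at most $n(\delta+4\kappa)$.

Apply Theorem~\ref{thm:main} to $\widetilde\M$, with $\delta'/2$ in place of $\delta'$, and discard $h$. The distance from $\M(\D^n)$ is at most
\[
5n(\delta+4\kappa)+3\beta+\kappa\le5n\delta+4\beta .
\]

The resulting mechanism makes polynomially many random choices, each with rational probabilities of polynomial length. They can be implemented with fair bits in polynomial time, with total error at most $\beta\delta'/8$ in total variation. This adds at most $(1+e)\beta\delta'/8\le\delta'/2$ to the failure probability, and at most $\beta$ to the distance.
\end{proof}

\end{document}
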